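# WORST-CASE GROWTH OF THE LEAST PENALTY PARAMETER FOR CONTROL PROBLEMS WITH A TIME-INVARIANT SECOND VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

In the multiplier method for optimal control, the penalty parameter has to exceed a threshold $c_0$. We determine how large $c_0$ can be when the second variation has constant coefficients. Suppose that the end point is free, that there is no terminal cost, and that the Hamiltonian matrix has norm at most one. If the horizon falls short of the first conjugate time $\tau$ by a fixed $\delta\le1$, the worst case over all state dimensions is

$$c_0=\Big(\big(8/\sqrt e+o(1)\big)\,\tau/\delta\Big)^{4\tau},\qquad \tau\to\infty .$$

For each such problem $c_0$ grows like $\delta^{-m}$ as $\delta\to0$, where $m$ is odd and $m\le4\tau-1$. The constant 4 is best possible. For controllable problems with a fixed end point the sharp bound is $m\le\omega\tau/\pi$, where $i\omega$ is the largest imaginary eigenvalue of the Hamiltonian matrix.

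## TABLE OF CONTENTS

1. Introduction
2. Formulation of the Threshold Problem
3. Upper and Lower Bounds for the Threshold
4. Problems with a Fixed End Point
5. Examples
6. References

APPENDIX - Two Lemmas on Entire Functions

## 1. INTRODUCTION.

Hestenes (1969) and Powell (1969) remove an equality constraint by adding a multiplier term and a quadratic penalty to the cost. When the constraint is a differential equation $\dot x=f(x,u,t)$, the functional to be minimized becomes

$$\bar J=\int_0^T\Big\{L+p^\top(f-\dot x)+\frac c2|f-\dot x|^2\Big\}dt+F(x(T)).$$

The attraction of the method is that a finite $c$ is enough. Glad (1975) characterized the threshold $c_0$ for a local minimum by a Riccati equation. For two problems about geodesics on a sphere he found

$$c_0=\frac{T^2}{T_*^2-T^2},$$

where $T_*$ is the first conjugate time. This suggests an improvement of his theorem. One would like to choose $c$ in advance from the size of the data and the margin $T_*-T$, and one might hope that a value of order $1/(T_*-T)$ will do.

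We show how far such an improvement can go when the second variation has constant coefficients. An a priori choice exists for free end point problems, and it depends neither on the dimension nor on controllability. It must, however, be far larger than the sphere suggests. Let $\Gamma(\tau,\delta)$ be the supremum of $c_0$ at the horizon $\tau-\delta$, taken over all such problems with no terminal cost, Hamiltonian matrix of norm at most one, and $T_*=\tau$. We prove that for large $\tau$ and all $0<\delta\le1$

$$e^{-2\tau}\Big(\frac{8\tau}{\delta}\Big)^{4\tau-11\sqrt{\tau\log\tau}}\ \le\ \Gamma(\tau,\delta)\ \le\ 25\,\delta e^{8\delta}\,e^{-2\tau}\Big(\frac{8\tau}{\delta}\Big)^{4\tau}.\tag{1}$$

The lower bound comes from linear quadratic problems with one control and at most $17\tau$ states. For controllable problems with a fixed end point no upper bound of this kind exists, but we find a sharp bound on the order of growth.

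Work after Glad (1975) includes the algorithms of Glad (1979) and the error estimates of Hager (1990). Hager takes coercivity of the second variation as an assumption, and so do Na, Anitescu and Kolar (2021), who bound a related penalty in discrete time. The coercivity constant tends to zero at $T_*$, and the question here is what this costs. Agrachev, Rizzi and Silveira (2015) decide from the spectrum whether conjugate times exist. We know of no earlier bound on $c_0$ in terms of $T_*-T$.

Several ideas are borrowed. Theorem 1 is a preliminary perturbation argument. Its odd exponents have the same origin as those for fast controls in Seidman (1988), and degenerate conjugate points are studied in general by Giambò, Piccione and Portaluri (2004). Lemma A.1 uses the translations of the Fock space, as in work on multiple zeros such as Brekke and Seip (1993). Its constant corresponds to the critical disc radius $1/2$ in the theory of weighted polynomials $e^{-nz}P_n(z)$ of Pritsker and Varga (1997). The last step in Theorem 2' is the quadrature argument used for the problems of Logan (1983) by Gorbachev, Ivanov and Tikhonov (2019). Odd powers of the sine appear in their extremal functions, as they do in our Example 1.

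## 2. FORMULATION OF THE THRESHOLD PROBLEM.

The cost $\int_0^TL\,dt+F(x(T))$ is to be minimized subject to $\dot x=f$, with $x\in\mathbb R^n$ and $x(0)$ given. The data are three times continuously differentiable. Until Section 4 the end point is free. Let $(\bar x,\bar u,p)$ satisfy the first order conditions, put $H=L+p^\top f$, and assume $H_{uu}>0$. Along this extremal define

$$A=f_x-f_uH_{uu}^{-1}H_{ux},\quad B=f_uH_{uu}^{-1/2},\quad Q=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux},\quad Q_0=F_{xx}.$$

**We assume that these matrices are constant**, and we keep them fixed when $T$ is varied. This covers time-invariant linear quadratic problems and steady extremals of autonomous problems, including both of Glad's problems on the sphere.

Let $h$ and $\Delta u$ be the variations of the state and the control. Put

$$k=H_{uu}^{1/2}(\Delta u+H_{uu}^{-1}H_{ux}h),\qquad w=\dot h-Ah-Bk .$$

We call $\zeta=(h,k)$ *admissible* if $h(0)=0$ and $k,w\in L^2$, and *feasible* if also $w=0$. We use $L^2$ norms for functions, spectral norms for matrices, and $\|\zeta\|^2=\|k\|^2+\|w\|^2$. Twice the second variation of $\bar J$ is

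$$q(\zeta)+c\|w\|^2,\qquad q(\zeta)=\int_0^T(h^\top Qh+|k|^2)\,dt+h(T)^\top Q_0h(T).\tag{2}$$

Let $c_0(T)$ be the infimum of all $c>0$ for which (2) is nonnegative on admissible variations. Let $T_*$ be the supremum of all $T$ for which $q$ is nonnegative on feasible variations. For $T<T_*$, the number $c_0(T)$ is Glad's threshold. When $c>c_0$, the equation

$$-\dot S=Q+A^\top S+SA-S\big(BB^\top+c^{-1}I\big)S,\qquad S(T)=Q_0,$$

is solvable on $[0,T]$ and $\bar J$ has a local minimum at $(\bar x,\bar u)$. When $0<c<c_0$, it has no local minimum there.

We recall some classical facts, see Hestenes (1951). The map $\zeta\mapsto h$ into the continuous functions is compact, so the following principle applies to our forms.

**(L)** *If a nonnegative quadratic form is the sum of a coercive form and a compact form, then its null space has finite dimension and the form is coercive on the orthogonal complement.*

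Suppose that $q\ge0$ on feasible variations, and that $\zeta$ is feasible with $q(\zeta)=0$. Then there is a function $\lambda$ such that $z=(h,\lambda)$ satisfies the Jacobi equation

$$\dot z=Mz,\qquad k=B^\top\lambda,\qquad M=\begin{pmatrix}A&BB^\top\\ Q&-A^\top\end{pmatrix},\tag{3}$$

with $\lambda(T)=-Q_0h(T)$. In particular $\zeta$ is analytic. We call $M$ the Hamiltonian matrix. Integration by parts gives, for the bilinear form of $q$ and every admissible $\zeta'$,

$$q(\zeta,\zeta')=-\int_0^T\lambda^\top w'\,dt .\tag{4}$$

A variation for the horizon $T-\delta$ will be identified with a variation on $[0,T]$ that vanishes on $[0,\delta]$. Analyticity then shows that $q$ is positive definite on feasible variations when $T<T_*$. If $T_*<\infty$, then at $T=T_*$ it is nonnegative with a null space $N\ne\{0\}$, since its lower bound depends continuously on $T$.

Finally, replacing $t$ by $\rho t$ replaces $M,T,T_*,c_0$ by $M/\rho,\rho T,\rho T_*,\rho c_0$. The condition $\|M\|\le1$ is therefore only a choice of time unit.

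## 3. UPPER AND LOWER BOUNDS FOR THE THRESHOLD.

We begin with a single problem with $T_*<\infty$. Among the nonzero $(h,k)\in N$, let $\mu$ be the highest order of the zero of $h$ at $t=0$. Put

$$m=2\mu-1 .$$

We have $Bk=\dot h-Ah$, and $B$ is injective on the range of $B^\top$. The order of the zero of $k$ is therefore always one less than that of $h$.

For an element of order $\mu$, the vectors $z(0),Mz(0),\dots,M^{\mu-1}z(0)$ lie in $\{0\}\times\mathbb R^n$ and $M^\mu z(0)$ does not. These $\mu$ vectors are thus linearly independent, and $\mu\le n$.

**Theorem 1:** If $T_*<\infty$, there is a constant $C$, depending on the problem, such that for all small $\delta>0$

$$C^{-1}\delta^{-m}\le c_0(T_*-\delta)\le C\delta^{-m}.$$

The integer $m$ is odd and at most $2n-1$.

**Proof.** We work on $[0,T_*]$. An admissible variation lies within $C\|w\|$ of its orthogonal projection on the feasible variations. By (L) there are then $\kappa,c_1>0$ with

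$$q(\xi)\ge\kappa\|\xi\|^2-c_1\|w\|^2\qquad\text{for all admissible }\xi\perp N.\tag{5}$$

The map $\zeta\mapsto(k(0),\dots,k^{(\mu-1)}(0))$ is injective on the finite dimensional space $N$. Taylor's formula therefore gives a $\kappa'>0$ such that $\int_0^\delta|k|^2dt\ge\kappa'\delta^m\|\lambda\|^2$ on $N$ for small $\delta$.

Write a variation that vanishes on $[0,\delta]$ as $\zeta+\xi$, with $\zeta\in N$ and $\xi\perp N$. The controls of $\zeta$ and $\xi$ cancel on $[0,\delta]$, so $\|\xi\|^2\ge\kappa'\delta^m\|\lambda\|^2$. By (4) and (5), the value of (2) is at least

$$\kappa\kappa'\delta^m\|\lambda\|^2-2\|\lambda\|\,\|w\|+(c-c_1)\|w\|^2 .$$

This is nonnegative when $c\ge c_1+(\kappa\kappa'\delta^m)^{-1}$.

For the lower bound, fix $\zeta=(h,k)\in N$ of order $\mu$. Let $\eta$ be the feasible variation that equals $-\zeta$ on $[0,\delta]$ and has zero control afterwards. Then $\|\eta\|^2\le C\delta^m$. Let $\xi$ have zero state, with control $-\alpha k$ on $[T_*/2,T_*]$ and zero elsewhere. By (4) and analyticity we can choose $\alpha$ so that $q(\zeta,\xi)=-1$. The variation $\zeta+\eta+s\xi$ vanishes on $[0,\delta]$, and it gives (2) a value of at most

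$$-2s+C\delta^m+C(1+c)s^2 .$$

Taking $s=1/(C(1+c))$ shows that nonnegativity requires $1+c\ge C^{-2}\delta^{-m}$. ∎

Theorem 1 gives no control of $C$, and its bound on $m$ grows with the dimension. The next theorem has neither defect.

**Theorem 2:** Let $\|M\|\le1$, let $\tau$ be a number with $1\le\tau\le T_*$, and let $0<\delta<\tau$. Put

$$\phi=\tfrac12\log(1+\|Q_0\|^2),\qquad \sigma=(\sqrt\tau+\sqrt\phi)^2 .$$

Then

$$c_0(\tau-\delta)\le25\,\delta\,e^{8\delta+2\phi-2\tau}\,(8\tau/\delta)^{4\sigma}.$$

**Proof.** Denote the right hand side by $K$. Since $(8\tau/\delta)^{4\sigma}\ge e^{4\tau}(\tau/\delta)^2$, we have

$$K\ge e^{2\tau+\phi}\max(1,1/\delta).\tag{6}$$

On all admissible variations on $[0,\tau]$, consider

$$r_c(\zeta)=q(\zeta)+\int_0^\delta|k|^2dt+c\|w\|^2 .$$

If $\zeta$ is feasible and $r_c(\zeta)=0$, then $\zeta$ is analytic and vanishes on $[0,\delta]$, so $\zeta=0$. As in (5), it follows that $r_c\ge0$ for large $c$. From now on let $c$ be the infimum of the positive values with this property. Then $c_0(\tau-\delta)\le c$. We assume $c>K$ and derive a contradiction.

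The form $r_c$ is nonnegative but not coercive. By (L) it has a null vector $\zeta=(h,k)\ne0$. Define $\lambda$ by $\dot\lambda=Qh-A^\top\lambda$ and $\lambda(\tau)=-Q_0h(\tau)$, and let $\chi$ be the indicator function of $[0,\delta]$. Stationarity with respect to $k$ and $w$ gives

$$(1+\chi)k=B^\top\lambda,\qquad cw=\lambda .$$

Hence $z=(h,\lambda)$ satisfies

$$\dot z=Mz+(w-\chi Bk,\ 0).\tag{7}$$

This is a homogeneous linear equation in $z$, whose matrix has norm at most $1+1/c+\chi/2$. We may normalize so that $|z(\tau)|=1$, and then $|z(t)|\le e^{\tau-t+\tau/c+\delta/2}$. By (6), $e^{2\tau/c}\le2$. With $\varepsilon^2=c\|w\|^2=\|\lambda\|^2/c$ we obtain

$$\varepsilon^2\le e^{2\tau+\delta}/c .\tag{8}$$

Next we show that $k$ is small on $[0,\delta]$. Let $\xi=(h_1,0)$, where $\dot h_1=Ah_1+w$ and $h_1(0)=0$. Then $|h_1(t)|^2\le\frac12e^{2t}\|w\|^2$, and (6) gives

$$q(\xi)\le\big(\tfrac14+\tfrac12\|Q_0\|\big)e^{2\tau}\|w\|^2\le\varepsilon^2 .$$

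The variation $\zeta-\xi$ is feasible and has control $k$, so $q(\zeta-\xi)\ge0$. Since $\zeta$ is a null vector of $r_c$,

$$\int_0^\delta|k|^2dt\le r_c(\zeta-\xi)=r_c(\xi)\le2\varepsilon^2 .$$

Let $0\le t\le\delta$. Integrate $\dot h=Ah+Bk+w$ forwards from $0$, and integrate (7) backwards from $\tau$. This shows that each of $|h(t)|$ and $|z(t)-e^{(t-\tau)M}z(\tau)|$ is at most

$$e^\delta\int_0^\delta|k|\,dt+e^\tau\|w\|\le(\sqrt2+1)\,e^\delta\sqrt\delta\,\varepsilon ,$$

where (6) was used for the second term.

Now let $v$ be the unit vector $(h(\tau)/|h(\tau)|,0)$ and put $g(s)=v^\top e^{-sM}z(\tau)$. This function is entire, $|g(s)|\le e^{|s|}$, and $g(0)=|h(\tau)|\ge e^{-\phi}$. We have just shown that $|g|\le5e^\delta\sqrt\delta\,\varepsilon$ on $[\tau-\delta,\tau]$. Lemma A.1 in the appendix and (8) give

$$e^{4\tau-5\delta-2\phi}\,(\delta/8\tau)^{4\sigma}\le25\,\delta\,e^{2\tau+3\delta}/c .$$

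This says that $c\le K$, a contradiction. ∎

**Corollary.** If $Q_0=0$ and $T_*<\infty$, then $m\le4\|M\|T_*-1$ in every dimension.

**Proof.** For a nonzero element of $N$, the vectors $z(0)=(0,\lambda(0))$ and $z(T_*)=(h(T_*),0)$ are orthogonal. The unit vector $z/|z|$ moves with speed at most $\|M\|$, so $\|M\|T_*\ge\pi/2$. Choose the time unit so that $\|M\|=1$, take $\tau=T_*$ in Theorem 2, and compare with Theorem 1 as $\delta\to0$. ∎

We now show that the leading constants in these bounds cannot be improved.

**Theorem 3:** For all sufficiently large $\tau$, the following hold among time-invariant linear quadratic problems with one control, $n\le17\tau$, $Q_0=0$, $\|M\|\le1$ and $T_*=\tau$.

(a) For each $0<\delta\le1$ there is a problem with

$$c_0(\tau-\delta)\ge e^{-2\tau}(8\tau/\delta)^{4\tau-11\sqrt{\tau\log\tau}}.$$

(b) There is a controllable problem, with $M$ nilpotent, for which $m\ge4\tau-11\sqrt{\tau\log\tau}$.

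**Proof.** Let $\nu=\lfloor2\tau-5\sqrt{\tau\log\tau}\rfloor$. For points $s_1,\dots,s_\nu\in[\tau-1,\tau]$ to be chosen below, let $g$ be the polynomial of Lemma A.2 and let $D$ be its degree. Put $\beta=\tau^{-3/4}$. Take a chain of integrators and one additional state $v$,

$$\dot x_0=\beta u,\qquad \dot x_j=x_{j-1}\quad(1\le j\le D),\qquad \dot v=v,$$

all starting at zero, and put

$$y=\beta v+\beta^{-1}\sum_{j=0}^Dg^{(j)}(0)\,x_j .$$

Write this as $\dot x=A_0x+bu$ and $y=\gamma^\top x$. Then $\|A_0\|\le1$, $|b|=\beta$ and $|\gamma|^2\le2\beta^2$. Choose

$$L=\tfrac12u^2-y\,\gamma^\top(A_0x+bu),\qquad F=0,$$

and consider the extremal $\bar x=0$, $\bar u=0$, $p=0$. A direct calculation gives

$$M=U^{-1}\begin{pmatrix}A_0&bb^\top\\0&-A_0^\top\end{pmatrix}U,\qquad U=\begin{pmatrix}I&0\\ \gamma\gamma^\top&I\end{pmatrix}.$$

Thus $\|M\|\le(1+\beta^2)(1+2\beta^2)^2\le1+1/\tau$ for large $\tau$.

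With $w=\dot x-A_0x-bu$, the form (2) equals

$$\|u\|^2-y(T)^2+2\int_0^Ty\,\gamma^\top w\,dt+c\|w\|^2 .\tag{9}$$

If $w=0$, then $y(T)=\int_0^Tg(T-t)u(t)\,dt$. Since $\int_0^\tau g^2=1$, the Cauchy-Schwarz inequality gives $T_*=\tau$, and $N$ is spanned by the variation with $u(t)=g(\tau-t)$.

For (a), put $T=\tau-\delta$ and $\eta=\int_T^\tau g^2ds$. Choose $u(t)=g(T-t)$. Let $w$ act only on the state $v$, with value $\alpha$ on $[0,1]$ and zero afterwards, where

$$\beta\alpha\,e^T(1-e^{-1})=\eta .$$

Then $\|u\|^2=1-\eta$, $y(T)=1$, $|y(t)|\le2$ and $\beta\alpha\le2\eta e^{-T}$. So (9) is at most

$$-\eta+8\eta e^{-T}+4c\,\eta^2e^{-2T}\beta^{-2}.$$

For large $\tau$ it follows that $c_0(T)\ge\beta^2e^{2T}/(8\eta)$.

Let the $s_i$ be the Chebyshev points of $[\tau-\delta,\tau]$, so that $\prod|s-s_i|\le2(\delta/4)^\nu$ on that interval. Lemma A.2 gives $\eta\le4\delta e^{4\tau}(\delta/8\tau)^{2\nu}$. Hence

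$$c_0(\tau-\delta)\ge\frac{\tau^{-3/2}}{32e^2}\,e^{-2\tau}(8\tau/\delta)^{2\nu}.$$

For (b), take all $s_i=\tau$ and omit the state $v$. The system is then controllable and $M$ is nilpotent. The control $g(\tau-t)$ has a zero of order at least $\nu$ at $t=0$. Thus $\mu\ge\nu+1$ and $m\ge2\nu+1$.

Finally, replace $t$ by $(1+1/\tau)t$. This gives $\|M\|\le1$ and $T_*=\tau+1$, preserves $m$ and the ratio $T_*/\delta$, and increases $c_0$. We have $n\le17\tau+2$ and $2\nu\ge4\tau-10\sqrt{\tau\log\tau}-2$. Renaming $\tau+1$ as $\tau$ gives both statements for large $\tau$. ∎

Theorems 2 and 3(a) prove (1). For fixed $\delta\le1$ it follows that

$$\Gamma(\tau,\delta)^{1/(4\tau)}\sim\frac{8}{\sqrt e}\,\frac\tau\delta\qquad(\tau\to\infty).$$

By part (b), the constant 4 in the Corollary is best possible, and $\|M\|$ cannot be replaced there by the spectral radius. The bound $m\le2n-1$ is also attained for every $n$: in the construction for (b), take $g$ proportional to $(\tau-s)^{n-1}$.

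## 4. PROBLEMS WITH A FIXED END POINT.

Now let all of $x(T)$ be prescribed, and assume that $(A,B)$ is controllable. Admissible variations must also satisfy $h(T)=0$, and $c_0$ and $T_*$ are defined with this restriction. The facts of Section 2 concerning $q$ remain valid, except that $\lambda$ has no terminal condition. By controllability, $\lambda$ is still uniquely determined by $\zeta\in N$. The numbers $\mu$ and $m$ are defined as before.

**Theorem 1':** If the end point is fixed, $(A,B)$ is controllable and $T_*<\infty$, then the conclusions of Theorem 1 hold.

**Proof.** Two steps of the earlier proof need controllability. First, the effect of $w$ on $h(T_*)$ can be reproduced by a control of norm at most $C\|w\|$. Hence the distance to the feasible variations is still at most $C\|w\|$. Second, the variation $\eta$ must be steered back to zero. This can be done on $[T_*/2,T_*]$ by a control of norm at most $C\delta^{m/2}$. The rest is unchanged. ∎

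In contrast to Theorem 3(b), the order is now limited by the spectrum.

**Theorem 2':** Under the assumptions of Theorem 1', let $\omega\ge0$ be such that $M$ has no eigenvalue $i\theta$ with $\theta$ real and $|\theta|>\omega$. Then

$$m\le\omega T_*/\pi .$$

**Proof.** Write $T=T_*$. For real $\theta$, let $Z_\theta$ be the space of complex pairs $(\xi,\eta)$ with $i\theta\xi=A\xi+B\eta$. By controllability $[A-i\theta I,\ B]$ has full row rank, so $Z_\theta$ depends continuously on $\theta$.

The form $\xi^*Q\xi+|\eta|^2$ is positive definite on $Z_\theta$ for large $|\theta|$. If it is degenerate on $Z_\theta$, with null vector $(\xi,\eta)\ne0$, then $(Q\xi,\eta)\perp Z_\theta$. This means that $Q\xi=(A^\top+i\theta I)\lambda$ and $\eta=B^\top\lambda$ for some $\lambda$, so $i\theta$ is an eigenvalue of $M$. The form is therefore positive definite whenever $|\theta|>\omega$.

Take $\zeta=(h,k)\in N$ of order $\mu$. Every derivative of $z$ solves (3), and

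$$|B^\top\lambda|^2+2\lambda^\top Ah-h^\top Qh$$

is constant along each solution. So if $h^{(j)}$ vanishes at both ends, then $|k^{(j)}(T)|=|k^{(j)}(0)|$. For $j\le\mu-2$ this number is zero, and then $h^{(j+1)}=Ah^{(j)}+Bk^{(j)}$ also vanishes at both ends. By induction, $\zeta,\dot\zeta,\dots,\zeta^{(\mu-1)}$ are all feasible. By (4),

$$q(\zeta^{(j)},\zeta^{(l)})=0,\qquad 0\le j,l\le\mu-1 .\tag{10}$$

Put $\hat\zeta(\theta)=\int_0^T\zeta(t)e^{-i\theta t}dt$ and $\Psi=\hat h^*Q\hat h+|\hat k|^2$. The boundary values just found show that $\hat\zeta(\theta)\in Z_\theta$, and that $\zeta^{(j)}$ has transform $(i\theta)^j\hat\zeta$ for $j\le\mu-1$.

For any real $\varepsilon$, the functions $e^{i\theta_rt}$ with $\theta_r=r\pi/T+\varepsilon$ and $r$ odd form an orthogonal basis of $L^2(0,T)$. Parseval's formula turns (10) into

$$\sum_{r\text{ odd}}R(\theta_r)\Psi(\theta_r)=0\tag{11}$$

for every polynomial $R$ of degree at most $2\mu-2=m-1$. The series converges absolutely.

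Suppose that $\omega<m\pi/T$. Since $\hat k$ is entire and not identically zero, we can choose $\varepsilon$ with $|\varepsilon|<m\pi/T-\omega$ and $\hat k(\theta_m)\ne0$. Let $R$ be the monic polynomial whose zeros are the $m-1$ points $\theta_r$ with $|r|<m$. Its degree is even, so it is positive at all the remaining points. At those points $\Psi\ge0$, and $\Psi(\theta_m)>0$. This contradicts (11). ∎

## 5. EXAMPLES.

The first example gives equality in Section 4. The other two show why Theorem 2 needs a free end point and constant coefficients.

**Example 1.** *Equality for every odd order.*

Let $x=(y,\dot y,\dots,y^{(n-1)})$ and $u=y^{(n)}$, with $x=0$ at both ends. Take

$$L=\frac12\sum_{j=0}^na_j\,(y^{(j)})^2,\qquad\text{where}\quad P(\theta)=\sum_{j=0}^na_j\theta^{2j}=\prod_{j=1}^n\big(\theta^2-(2j-1)^2\big).$$

The eigenvalues of $M$ are $\pm i,\pm3i,\dots,\pm(2n-1)i$, so we may take $\omega=2n-1$. For $T=\pi$, Parseval's formula gives, on feasible variations,

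$$q=\frac1\pi\sum_{r\text{ odd}}P(r)\,|\hat y(r)|^2\ge0,$$

with equality for $y=\sin^{2n-1}t$. Hence $T_*=\pi$. The corresponding state has a zero of order $n$ at $t=0$, so

$$m=2n-1=\omega T_*/\pi .$$

For $n=1$ this is the second variation in Glad's problem of joining two points on a sphere. For $n=2$ the cost is $\frac12\int(\ddot y^2-10\dot y^2+9y^2)\,dt$, and $c_0$ already grows like $(\pi-T)^{-3}$.

**Example 2.** *No uniform bound with a fixed end point.*

Let $\dot x_1=u$, $\dot x_2=\varepsilon x_1$ and $L=\frac12(u^2-x_1^2)$, with $x=0$ at both ends and $\varepsilon>0$. Then $\|M\|\le1+\varepsilon$. Feasible variations satisfy $\int h_1dt=0$, so Wirtinger's inequality gives $T_*=2\pi$ for every $\varepsilon$. For $\pi<T<2\pi$, the variation $h=(\sin(\pi t/T),0)$, $k=\dot h_1$ shows that

$$c_0(T)\ge(1-\pi^2/T^2)\,\varepsilon^{-2}.$$

This is unbounded as $\varepsilon\to0$, although $M$ stays bounded and $T$ and $T_*$ are fixed.

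**Example 3.** *Time-varying coefficients.*

Let $g$ be smooth, positive except at $\tau$, and such that $\int_0^\tau g^2=1$. Consider the scalar problem

$$\dot x=g(T-t)u,\qquad x(0)=0,\qquad L=\tfrac12u^2,\qquad F=-\tfrac12x^2 .$$

By the Cauchy-Schwarz inequality, the second variation of $\bar J$ is nonnegative exactly when $\int_0^Tg^2+T/c\le1$. Thus $T_*=\tau$ and

$$c_0(T)=T\Big/\int_T^\tau g^2ds .$$

If all derivatives of $g$ vanish at $\tau$, then $c_0$ grows faster than every power of $1/(T_*-T)$.

## 6. REFERENCES.

Agrachev, A., Rizzi, L., Silveira, P. (2015): On Conjugate Times of LQ Optimal Control Problems, Journal of Dynamical and Control Systems, Vol. 21; arXiv:1311.2009.

Brekke, S., Seip, K. (1993): Density Theorems for Sampling and Interpolation in the Bargmann-Fock Space III, Mathematica Scandinavica, Vol. 73.

Giambò, R., Piccione, P., Portaluri, A. (2004): Computation of the Maslov Index and the Spectral Flow via Partial Signatures, Comptes Rendus Mathématique, Vol. 338.

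Glad, T. (1975): Extension of the Combined Multiplier-Penalty Function Method to Optimal Control Problems; Report 7511 (TFRT-3094), Lund Institute of Technology.

Glad, T. (1979): A Combination of Penalty Function and Multiplier Methods for Solving Optimal Control Problems, Journal of Optimization Theory and Applications, Vol. 28.

Gorbachev, D.V., Ivanov, V.I., Tikhonov, S.Yu. (2019): Uncertainty Principles for Eventually Constant Sign Bandlimited Functions, arXiv:1904.11328.

Hager, W.W. (1990): Multiplier Methods for Nonlinear Optimal Control, SIAM Journal on Numerical Analysis, Vol. 27, pp. 1061-1080.

Hestenes, M.R. (1951): Applications of the Theory of Quadratic Forms in Hilbert Space to the Calculus of Variations, Pacific Journal of Mathematics, Vol. 1.

Hestenes, M.R. (1969): Multiplier and Gradient Methods, Journal of Optimization Theory and Applications, Vol. 4, pp. 303-320.

Logan, B.F. (1983): Extremal Problems for Positive-Definite Bandlimited Functions I, II, SIAM Journal on Mathematical Analysis, Vol. 14.

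Na, S., Anitescu, M., Kolar, M. (2021): A Fast Temporal Decomposition Procedure for Long-horizon Nonlinear Dynamic Programming, arXiv:2107.11560.

Olver, F.W.J. et al., eds. (2010): NIST Handbook of Mathematical Functions, Cambridge University Press.

Powell, M.J.D. (1969): A Method for Nonlinear Constraints in Minimization Problems, in Fletcher, R., ed.: Optimization, Academic Press.

Pritsker, I.E., Varga, R.S. (1997): The Szegő Curve, Zero Distribution and Weighted Approximation, Transactions of the American Mathematical Society, Vol. 349, pp. 4085-4105.

Seidman, T.I. (1988): How Violent are Fast Controls?, Mathematics of Control, Signals, and Systems, Vol. 1.

## APPENDIX - Two Lemmas on Entire Functions.

The first lemma limits how small a function bounded by $e^{|s|}$ can be on a short interval. The second constructs polynomials that come close to this limit.

**Lemma A.1.** Let $g$ be entire, with $|g(s)|\le e^{|s|}$ for all complex $s$ and $|g(0)|\ge e^{-\phi}$. Let $0<\delta<\tau$ and $\sigma=(\sqrt\tau+\sqrt\phi)^2$. Then

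$$\max_{[\tau-\delta,\tau]}|g|\ge e^{2\tau-5\delta/2-\phi}\,(\delta/8\tau)^{2\sigma}.$$

**Proof.** Define $a>\ell>0$ by $a+\ell=\sqrt\tau$ and $a-\ell=\sqrt{\tau-\delta}$, so that $4a\ell=\delta$. The entire function

$$G(v)=g\big((a+v)^2\big)\,e^{-a^2-2av}$$

satisfies $|G(v)|\le e^{|v|^2}$ and $|G(-a)|\ge e^{a^2-\phi}$. By the three lines theorem,

$$\Lambda(x)=\max_{y\in\mathbb R}\log\big|G(\ell\cosh(x+iy))\big|$$

is convex. Let $x_0>0$ solve $\ell\cosh x_0=a$. Then $\Lambda(x_0)\ge a^2-\phi$, and $\Lambda(x_0+u)\le a^2e^{2u}$ for $u>0$. Convexity gives

$$\frac{\Lambda(x_0)-\Lambda(0)}{x_0}\le\frac{a^2(e^{2u}-1)+\phi}{u}.$$

If $\phi=0$, let $u\to0$. Otherwise take $e^u=1+\sqrt\phi/a$, so that $u\ge\sqrt\phi/(a+\sqrt\phi)$. In both cases the left hand side is at most $2(a+\sqrt\phi)^2\le2\sigma$. Since $e^{x_0}\le2a/\ell\le8\tau/\delta$, we get

$$\Lambda(0)\ge a^2-\phi-2\sigma\log(8\tau/\delta).$$

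For $-\ell\le v\le\ell$ the point $(a+v)^2$ lies in $[\tau-\delta,\tau]$, and $|g((a+v)^2)|\ge|G(v)|e^{a^2-\delta/2}$. The lemma follows because $a^2\ge\tau-\delta$. ∎

We need three facts about the Bessel function $J_\nu$ of positive integer order, see Olver et al. (2010), Sections 10.14, 10.19(iii) and 10.21(i).

- Kapteyn's inequality: if $x^2+y^2=1$ with $x,y$ complex and $\operatorname{Re}y\ge0$, then $|x^{-\nu}J_\nu(\nu x)|\le|e^y/(1+y)|^\nu$.
- $J_\nu$ is increasing on $[0,\nu]$.
- As $\nu\to\infty$, $\nu^{1/3}J_\nu(\nu-\nu^{1/3})\to2^{1/3}\mathrm{Ai}(2^{1/3})>0$.

**Lemma A.2.** Let $\tau$ exceed a suitable absolute constant, let $\nu=\lfloor2\tau-5\sqrt{\tau\log\tau}\rfloor$, and let $s_1,\dots,s_\nu\in[\tau-1,\tau]$. There is a real polynomial $g$ of degree at most $17\tau$ such that

$$\int_0^\tau g^2ds=1,\qquad\sum_jg^{(j)}(0)^2\le\tau^{-3},$$

$$|g(s)|\le e^{2\tau}(2\tau)^{-\nu}\prod_{i=1}^\nu|s-s_i|\qquad(\tau-1\le s\le\tau).$$

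**Proof.** Here $C$ denotes absolute constants. Put $d=2\tau-\nu$ and $s_0=d^2/(4\tau)$, so that $s_0=\frac{25}4\log\tau+o(1)$. For complex $s$, let $y=\sqrt{s/\tau}$ with $\operatorname{Re}y\ge0$, and let $x^2=1-y^2$. Define

$$P(s)=\prod_{i=1}^\nu\frac{s_i-s}\tau,\qquad\psi(s)=x^{-\nu}J_\nu(\nu x)\cosh(dy).$$

The Bessel factor is even in $x$ and the last factor is even in $y$. So $\psi$ is entire, and it is real on the real axis. By Kapteyn's inequality,

$$|\psi(s)|\le e^{2\tau\operatorname{Re}y}\,|1+y|^{-\nu}.\tag{12}$$

*An upper bound in the plane.* Put $u=|1-y|+1/\tau$. Since $|1+y|\ge1$,

$$|P(s)|\le(|1-y^2|+1/\tau)^\nu\le|1+y|^\nu u^\nu .$$

Also $2\tau\operatorname{Re}y=|s|+\tau-\tau|1-y|^2$ and $\tau|1-y|^2\ge(\tau-1)u^2-1$. Therefore

$$\log|P\psi|\le|s|+2+(\tau-1)(1-u^2)+\nu\log u .$$

The sum of the last two terms is largest at $u^2=1-\theta$, where $\theta=(d-2)/(2\tau-2)$. Its value there is

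$$(\tau-1)\big(\theta+(1-\theta)\log(1-\theta)\big)=s_0/2+o(1).$$

Hence, for all complex $s$,

$$|P(s)\psi(s)|\le Ce^{s_0/2}e^{|s|}.\tag{13}$$

*A lower bound on a real interval.* Let $s_0\le s\le s_0+1$ and take $x>0$. Since $s_0=O(\log\tau)$,

$$P(s)\ge\Big(1-\frac{s+1}\tau\Big)^{2\tau}\ge C^{-1}e^{-2s_0},\qquad x^{-\nu}\ge e^{\nu s/(2\tau)}\ge C^{-1}e^{s_0},\qquad\cosh(dy)\ge\tfrac12e^{2s_0}.$$

Moreover $0\le\nu-\nu x\le2s\le\nu^{1/3}$, so $J_\nu(\nu x)\ge C^{-1}\tau^{-1/3}$. Thus

$$P(s)\psi(s)\ge C^{-1}\tau^{-1/3}e^{s_0}\qquad(s_0\le s\le s_0+1).\tag{14}$$

*Truncation.* Write $\psi=\sum\psi_js^j$, and let $\tilde\psi$ be the sum over $j\le15\tau$. By (12), $|\psi(s)|\le e^{2\sqrt{\tau|s|}}$. Cauchy's estimate on $|s|=j^2/\tau$ gives $|\psi_j|\le(e^2\tau/j^2)^j$. In particular $|\psi-\tilde\psi|\le1$ on $[0,\tau]$.

We also have $|P(s)|\le(1+|s|/\tau)^{2\tau}\le16^\tau e^{|s|/2}$ and $|s|^j\le(2j/e)^je^{|s|/2}$. As $2e/15<1/e$,

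$$|P(\psi-\tilde\psi)|\le16^\tau e^{|s|}\sum_{j>15\tau}(2e\tau/j)^j\le e^{|s|-10\tau}.$$

So the polynomial $g_1=P\tilde\psi$, of degree at most $17\tau$, also satisfies (13) and (14), with another $C$.

*Normalization.* Let $I^2=\int_0^\tau g_1^2ds$ and $g=g_1/I$. By (14), $I\ge C^{-1}\tau^{-1/3}e^{s_0}$, which tends to infinity. Cauchy's estimate on $|s|=j$, together with (13) and Stirling's formula, gives $|g_1^{(j)}(0)|\le Ce^{s_0/2}\sqrt{j+1}$. Hence, for large $\tau$,

$$\sum_jg^{(j)}(0)^2\le C\tau^{8/3}e^{-s_0}\le\tau^{-3}.$$

On $[\tau-1,\tau]$ we have $1-1/\tau\le y\le1$. Since $e^{2\tau}2^{-\nu}\ge1$, it follows from (12) that $|\tilde\psi|\le Ce^{2\tau}2^{-\nu}$ there. Multiplying by $|P|/I$ gives the last assertion as soon as $I\ge C$. ∎
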